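\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\mathtt{conv}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Proof for Random Projection and Recovery\\ with Arbitrary Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Huang, Qin and Yang solve SVM with outliers by projecting the data at
random, running an approximation algorithm on the image, and lifting its answer
as a convex combination of input points. Their main theorem says that the lifted
vector has nearly the margin that the algorithm promises. We give a short proof
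based on one fact: an error bound for inner products survives averaging. The
proof needs no triangle geometry and no duality theorem, and it improves the loss
factor from $(1-\epsilon_0)^3$ to $(1-\epsilon_0)^2$. The same fact gives their
theorems on two-class SVM and $k$-center clustering. We also make explicit how
the constant in the target dimension depends on the quality of the solvers. The
original statement does not display this dependence, and we show that it cannot
be removed.
\end{abstract}

\section{Introduction}

The \emph{Johnson--Lindenstrauss (JL) transform} lowers the dimension of a data
set by a random linear map, chosen without looking at the data. We use it in the
following standard form.

\begin{lemma}[\citealp{JL84,DG03}]\label{lem-jl}
Let $\eta,\beta\in(0,1)$ and $M\ge2$. There is a random linear map
$f:\R^d\to\R^{\tilde d}$, with $\tilde d=O(\eta^{-2}\log(M/\beta))$, such that
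for each fixed set $V$ of at most $M$ points, with probability at least
$1-\beta$,
\begin{equation}\label{eq-jl}
\big|\,\|f(p)-f(q)\|^2-\|p-q\|^2\,\big|\le\eta\,\|p-q\|^2
\qquad\text{for all }p,q\in V.
\end{equation}
\end{lemma}

We call any such map a \textbf{JL transform with distortion $\eta$}. One example
is a matrix with independent $\mathcal N(0,1/\tilde d)$ entries. For an input of
$n$ points we always take $M=n^2+2$.

\subsection{Our Contributions}

\citet{DHQY20} treat optimization with outliers in three stages: project the
input by $f$, run a black box algorithm $\A$ on the image, and recover a solution
in $\R^d$. Their main result is the \emph{margin preservation} theorem (their
Theorem~1). Suppose that $\A$ finds a $1/\lambda$ fraction of the best margin and
that the recovery stage has accuracy $\epsilon_0$. The theorem says that the
recovered vector attains a $(1-\epsilon_0)^3/\lambda$ fraction of the best margin
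in $\R^d$. The target dimension is $O(\epsilon^{-2}\log n)$, where
$\epsilon=\frac{\epsilon_0}{5(E+1)}$ and $E$ is the squared ratio of the diameter
to the best margin.

\medskip\noindent\textbf{A simpler proof.}
The only earlier proof that we know of is the original one. It combines three
tools: a quoted extension of the JL lemma to distances inside convex hulls, a
lemma on perturbed right triangles, and the duality between margin and polytope
distance. We use none of them. Our argument is as follows.
\begin{enumerate}
\item The error $\ip{f(x)}{f(y)}-\ip xy$ is bilinear. It is small on a finite
set, so it is small on the convex hull of that set.
\item A margin is an inner product divided by a norm. Substituting the error
bound in this quotient settles both the projection and the recovery.
\end{enumerate}
Outliers need no separate treatment, since every choice of inliers lies in the
same convex hull. Lemma~\ref{lem-jl} is the only outside result in the analysis.
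The algorithms are those of \citet{DHQY20}.

\medskip\noindent\textbf{The precise statement.}
For every $\lambda\ge1$ and $\epsilon_0\in(0,1)$, we obtain the better ratio
$(1-\epsilon_0)^2/\lambda$, with constant probability, in dimension
\[
O(\kappa^2\epsilon^{-2}\log n),\qquad\text{where }
\kappa=\frac{\lambda^2}{1-\epsilon_0}.
\]
This is the original dimension bound whenever $\A$ has a constant approximation
ratio and $\epsilon_0$ is bounded away from $1$. The original statement does not
say what its hidden constant may depend on. \textbf{If that constant is required
to be uniform over all $\lambda$ and $\epsilon_0$, the statement is false.}
Appendix~\ref{app} gives a counterexample with four points. It also shows that
neither exponent in $\kappa^2=\lambda^4/(1-\epsilon_0)^2$ can be lowered. The
proofs of the theorems do not use the appendix.

\subsection{Other Related Works}

\textbf{Inner products and convex hulls.}
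Our Lemma~\ref{lem-ip} is known, and we include its short proof. Up to constants
and the choice of the embedded set, it is Lemma~3.2 of \citet{IR22}, who build on
\citet{MMMR18}. \citet[Proposition~3.3]{VPL17} use the same expansion to show
that a point outside a convex hull stays outside after projection. The convex
hull estimate quoted by Ding et al.\ comes from \citet{AHY07} and \citet{S14}.
What we add is the observation that the inner product form yields the recovery
theorems directly.

\medskip\noindent\textbf{Margins and recovery.}
Projecting the optimal normal vector along with the data is the classical way to
show that a margin survives \citep{AV06,BBV06}, and our projection step is that
argument. \citet{ZMJYZ13} recover a classifier by reusing the dual coefficients
of the projected problem, on the grounds that the two Gram matrices are close.
Their guarantees concern regularized convex losses on data of low or nearly low
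rank.

\section{Preliminaries}

Let $o$ be the origin. Point sets are indexed, so each projected point remembers
its preimage. The \emph{margin} of a vector $x\neq o$ on a finite set $S$ is
\[
w(x,S)=\min_{p\in S}\frac{\ip px}{\|x\|}.
\]

\begin{definition}[\textbf{One-class SVM with Outliers}]
Let $P\subset\R^d$ have $n$ points and let $\gamma\in(0,1)$. Call $S\subseteq P$
\emph{admissible} if $|S|=(1-\gamma)n$. The task is to maximize $w(x,S)$ over
$x\ne o$ and admissible $S$.
\end{definition}

\begin{definition}[\textbf{Two-class SVM with Outliers}]
Let $P_1,P_2\subset\R^d$ have $n$ points in total and let
$\gamma_1,\gamma_2\in(0,1)$. The task is to choose $S_i\subseteq P_i$ of size
$(1-\gamma_i)|P_i|$, for $i=1,2$, and a slab of greatest width separating $S_1$
from $S_2$.
\end{definition}

\begin{definition}[\textbf{$k$-Center Clustering with Outliers}]
Let $P\subset\R^d$ have $n$ points and let $\gamma\in(0,1)$. The task is to cover
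$(1-\gamma)n$ points of $P$ by $k$ balls of least common radius.
\end{definition}

\noindent\textbf{Approximation ratio.}
An SVM solution is $1/\lambda$-approximate if its margin is at least $1/\lambda$
times the optimum. A clustering is $\lambda$-approximate if its radius is at most
$\lambda$ times the optimum.

\subsection{Sparse Approximation Algorithms}

Recovery calls one of two routines. Each takes a finite set $Q$ and returns a
point of $\conv(Q)$ as an explicit convex combination. The theorems use only the
following specifications of their outputs.

\medskip\noindent\textbf{Gilbert's algorithm} \citep{G66,GJ09}.
If $o\notin\conv(Q)$, the algorithm with accuracy $\epsilon_0$ stops at a point
$\bar x$ with $\ip q{\bar x}\ge(1-\epsilon_0)\|\bar x\|^2$ for all $q\in Q$. This
inequality is its stopping rule.

\medskip\noindent\textbf{The B\u{a}doiu--Clarkson algorithm} \citep{BC03}.
With accuracy $\epsilon$, it returns a center whose distance to every point of
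$Q$ is at most $1+\epsilon$ times the radius of the smallest ball containing $Q$.

\section{SVM with Outliers}

All three theorems rest on the next lemma.

\begin{lemma}[\textbf{inner product preservation}]\label{lem-ip}
Let $U$ be a finite set of vectors of norm at most $R$, and let the linear map
$f$ satisfy \eqref{eq-jl} on $U\cup\{o\}$. Then
\[
|\ip{f(x)}{f(y)}-\ip xy|\le3\eta R^2\qquad\text{for all }x,y\in\conv(U).
\]
\end{lemma}

\begin{proof}
The form $B(x,y)=\ip{f(x)}{f(y)}-\ip xy$ is symmetric and bilinear. For
$p,q\in U$, \eqref{eq-jl} gives
\[
2|B(p,q)|=|B(p,p)+B(q,q)-B(p-q,p-q)|\le\eta\,(R^2+R^2+4R^2).
\]
For $x,y\in\conv(U)$, the number $B(x,y)$ is a weighted average of these
$B(p,q)$.
\end{proof}

\subsection{One-class SVM with Outliers}

Let $\rho>0$ be the optimal margin. Say it is attained by the set $P_{opt}$ and
the vector $x_{opt}$, scaled so that $\|x_{opt}\|=\rho$. Let $D$ be the diameter
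of $P$, and put $E=D^2/\rho^2$.

\begin{algo}[\citealp{DHQY20}]\label{alg-svm}\leavevmode
\begin{enumerate}
\item Draw a JL transform $f$ and run $\A$ on $(f(P),\gamma)$. Let $v$ be the
normal vector it returns.
\item Choose an admissible set $S$ that maximizes $w(v,f(S))$.
\item Run Gilbert's algorithm on $f(S)$ with accuracy $\epsilon_0$, obtaining
$\bar x=\sum_{p\in S}\alpha_pf(p)$. Output $x=\sum_{p\in S}\alpha_p\,p$.
\end{enumerate}
\end{algo}

Thus $x\in\conv(S)$ and $f(x)=\bar x$. Ding et al.\ write $f^{-1}(\bar x)$ for
$x$.

\begin{theorem}[\textbf{margin preservation}]\label{the-one}
Let $\epsilon_0\in(0,1)$ and $\lambda\ge1$, and put
$\epsilon=\frac{\epsilon_0}{5(E+1)}$ and $\kappa=\frac{\lambda^2}{1-\epsilon_0}$.
Run Algorithm~\ref{alg-svm} with distortion $\eta=\epsilon/(20\kappa)$, so that
$\tilde d=O(\kappa^2\epsilon^{-2}\log(n/\beta))$. If $\A$ is
$1/\lambda$-approximate, then with probability at least $1-\beta$,
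\[
w(x,S)\ge\frac{(1-\epsilon_0)^2}{\lambda}\,\rho .
\]
\end{theorem}

\begin{proof}
For $p,q\in P$ we have $\ip qp\ge\|p\|^2-D\|p\|$. Hence
$\rho\ge w(p,P)\ge\|p\|-D$ whenever $p\neq o$. So every vector of
$U=P\cup\{x_{opt}\}$ has squared norm at most $(D+\rho)^2\le2(E+1)\rho^2$.

Put $s=\epsilon_0/4$. By Lemmas~\ref{lem-jl} and~\ref{lem-ip}, with probability
at least $1-\beta$, the map $f$ changes all inner products and squared norms on
$\conv(U)$ by at most
\begin{equation}\label{eq-delta}
\delta=6\eta(E+1)\rho^2=\frac{3\epsilon_0\rho^2}{50\kappa}
\le s(1-\epsilon_0)\Big(\frac{\rho}{2\lambda}\Big)^2 .
\end{equation}
Assume that this happens. We shall twice use the inequality
$(1-s)/\sqrt{1+s}\ge1-2s$.

\emph{Projection.} We have $\ip p{x_{opt}}\ge\rho^2$ for $p\in P_{opt}$, and
$\delta\le s\rho^2$. Therefore
\[
w\big(f(x_{opt}),f(P_{opt})\big)\ge\frac{\rho^2-\delta}{\sqrt{\rho^2+\delta}}
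\ge(1-2s)\rho .
\]
Let $t=\|\bar x\|$. Since $\bar x\in\conv(f(S))$ and $\A$ is
$1/\lambda$-approximate,
\begin{equation}\label{eq-t}
t\ge\frac{\ip{\bar x}v}{\|v\|}\ge w(v,f(S))\ge(1-2s)\frac\rho\lambda
\ge\frac{\rho}{2\lambda}.
\end{equation}

\emph{Recovery.} The stopping rule says that
$\ip{f(p)}{f(x)}\ge(1-\epsilon_0)t^2$ for $p\in S$. By \eqref{eq-delta} and
\eqref{eq-t}, $\delta\le s(1-\epsilon_0)t^2$. Therefore
\[
w(x,S)\ge\frac{(1-\epsilon_0)t^2-\delta}{\sqrt{t^2+\delta}}
\ge(1-2s)(1-\epsilon_0)\,t\ge(1-2s)^2(1-\epsilon_0)\frac\rho\lambda .
\]
Finally, $(1-2s)^2\ge1-4s=1-\epsilon_0$.
\end{proof}

\begin{remark}[\textbf{the role of $\kappa$}]
Recovery compares $\delta$ with $(1-\epsilon_0)t^2$, which can be as small as
about $\rho^2/\kappa$. The original proof obtains its recovery bound (13) by
reusing its projection bound (10). But (10) was derived for a margin of at least
$\rho$, and only $(1-\epsilon_0)^2\rho/\lambda$ is available at that point. This
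is where the dependence on $\lambda$ and $1-\epsilon_0$ was dropped.
\end{remark}

\subsection{Two-class SVM with Outliers}

Following \citet{GJ09} and \citet{DHQY20}, we pass to differences. Let
$P=P_1-P_2=\{p-q:p\in P_1,\ q\in P_2\}$. Call a set admissible if it has the form
$S_1-S_2$, with $S_i\subseteq P_i$ of size $(1-\gamma_i)|P_i|$. Define $\rho$,
$D$ and $E$ for this $P$ as before; $D$ is at most the sum of the diameters of
the two classes. Algorithm~\ref{alg-svm}, with $\A$ run on
$(f(P_1),f(P_2),\gamma_1,\gamma_2)$, is then the two-class algorithm.

\begin{theorem}\label{the-two}
Take the parameters of Theorem~\ref{the-one}. If $\A$ is $1/\lambda$-approximate
for two-class SVM with outliers, then with probability at least $1-\beta$ the
output $x$ is the normal vector of a $(1-\epsilon_0)^2/\lambda$-approximate
solution.
\end{theorem}

\begin{proof}
The gap between $S_1$ and $S_2$ in the direction $x$ is
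\[
\min_{p\in S_1}\frac{\ip px}{\|x\|}-\max_{q\in S_2}\frac{\ip qx}{\|x\|}
=w(x,S_1-S_2),
\]
and $f(S_1)-f(S_2)=f(S_1-S_2)$. So in both spaces the task is to maximize $w$
over admissible sets. The proof of Theorem~\ref{the-one} uses nothing about these
sets except that they are nonempty subsets of $P$. Since $|P|\le n^2$, it applies
unchanged.
\end{proof}

\section{$k$-Center Clustering with Outliers}

Here no factor $\kappa$ arises, and all $k$ can be treated at once.

\begin{algo}[\citealp{DHQY20}]\label{alg-kc}\leavevmode
\begin{enumerate}
\item Draw a JL transform $f$ and run $\A$ on $(f(P),\gamma)$.
\item Let $f(C_1),\dots,f(C_k)$ be the resulting clusters, ignoring empty ones.
\item Run the B\u{a}doiu--Clarkson algorithm on each $f(C_j)$ with accuracy
$\epsilon$, obtaining $\sum_{p\in C_j}\alpha_pf(p)$. Output the centers
$c_j=\sum_{p\in C_j}\alpha_p\,p$.
\end{enumerate}
\end{algo}

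\begin{theorem}[\textbf{radius preservation}]
Let $\epsilon\in(0,1)$ and $\lambda\ge1$. Run Algorithm~\ref{alg-kc} with
distortion $\eta=\epsilon/12$, so that
$\tilde d=O(\epsilon^{-2}\log(n/\beta))$. If $\A$ is $\lambda$-approximate, then
with probability at least $1-\beta$ the output is
$\lambda\sqrt{(1+\epsilon)^3/(1-\epsilon)}$-approximate.
\end{theorem}

\begin{proof}
Let $r_{opt}$ be the optimal radius. Apply Lemma~\ref{lem-jl} to $P$ together
with the optimal centers, of which at most $n$ are needed. The images of these
centers show that the optimal radius for $f(P)$ is at most
$\sqrt{1+\epsilon}\,r_{opt}$.

Fix $j$, let $p\in C_j$ be farthest from $c_j$, and put $r=\|p-c_j\|$. The set
$U=p-C_j$ contains $o$ and has the same pairwise differences as $C_j$. Its
vectors have norm at most $2r$, and $p-c_j\in\conv(U)$. Lemma~\ref{lem-ip} and
the guarantees of the two solvers now give
\[
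(1-\epsilon)r^2=r^2-3\eta(2r)^2\le\|f(p)-f(c_j)\|^2
\le(1+\epsilon)^2\lambda^2\cdot(1+\epsilon)\,r_{opt}^2 .\qedhere
\]
\end{proof}

\section{Future Work}

The appendix treats the factors $\lambda^4$ and $(1-\epsilon_0)^{-2}$ one at a
time. We do not know whether their product is necessary. It would also be useful
to know whether a different recovery rule works in fewer dimensions.

\appendix
\section{The Dependence on $\lambda$ and $\epsilon_0$ Is Necessary}\label{app}

Write $m=\tilde d$, and let $f$ have independent $\mathcal N(0,1/m)$ entries. Let
$e_i$ denote the coordinate vectors and put $z_i=f(e_i)$. The ambient dimension
$d$ may be arbitrarily large. We say that Algorithm~\ref{alg-svm} \emph{fails} if
its output has no positive margin on any admissible set.

We now need the steps of Gilbert's algorithm. It starts at the shortest point of
$f(S)$. Until the stopping rule holds, it selects the point of $f(S)$ having the
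least inner product with the current iterate, and moves to the shortest point of
the segment between the two. In each example we prescribe the answer of $\A$ on a
likely event; otherwise $\A$ returns an optimal solution.

\begin{proposition}\label{prop-four}
For $\lambda\ge3$ and $\epsilon_0\in(0,1)$, there are an instance with $n=4$ and
$E=8$, and a $1/\lambda$-approximate $\A$, such that Algorithm~\ref{alg-svm}
fails with probability at least
\[
1-(3/\lambda)^m-(1-\epsilon_0)\sqrt{2m}/\lambda .
\]
\end{proposition}

\begin{proof}
Let $\mu=\sqrt2/\lambda$, $P=\{e_1,-e_1,-e_2,\mu e_2\}$ and $\gamma=1/2$. Then
$\rho=1/\sqrt2$ and $D=2$. Consider the two events
\[
\|z_1\|>\mu\|z_2\|,\qquad |\ip{z_1}{z_2}|\ge(1-\epsilon_0)\mu\|z_2\|^2 .
\]
By Markov's inequality, the first is violated with probability at most
\[
\mathbb E\exp\Big(\frac m4\big(\|z_2\|^2-\mu^{-2}\|z_1\|^2\big)\Big)
=\Big(\frac12+\frac1{4\mu^2}\Big)^{-m/2}\le(3/\lambda)^m .
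\]
Given $z_2$, the variable $\ip{z_1}{z_2}$ is $\mathcal N(0,\|z_2\|^2/m)$. So the
second is violated with probability at most
$(1-\epsilon_0)\mu\sqrt m\;\mathbb E\|z_2\|\le(1-\epsilon_0)\sqrt{2m}/\lambda$.

Suppose both hold. By symmetry assume $\ip{z_1}{z_2}>0$, and let $v$ bisect the
angle between $z_1$ and $z_2$. This vector selects $S=\{e_1,\mu e_2\}$, and its
margin on $f(S)$ is at least $\mu\|z_2\|/\sqrt2=\|z_2\|/\lambda$. Any projected
pair with a positive margin contains $-z_2$ or $\mu z_2$, so the projected
optimum is at most $\|z_2\|$. Hence $\A$ may return $v$.

Gilbert's algorithm starts at $\mu z_2$ by the first event and stops there by the
second. The output $x=\mu e_2$ has a positive inner product with only one point
of $P$.
\end{proof}

If $m$ depends only on $n$, $E$ and $\epsilon_0$, the failure probability thus
tends to $1$ as $\lambda\to\infty$. For any fixed $\lambda\ge12$, success with
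probability $1/2$ requires $m=\Omega((1-\epsilon_0)^{-2})$. A larger example
gives the right power of $\lambda$.

\begin{proposition}
Let $m\to\infty$ and $\lambda\ge3m^{1/4}$. There are an instance with
$n=O(\sqrt m)$ and $E\le8$, and a $1/\lambda$-approximate $\A$, such that for
every $\epsilon_0$, Algorithm~\ref{alg-svm} fails with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Let $N=\lceil\sqrt m\,\rceil$. Let $P$ consist of $2e_0,e_1,\dots,e_{10N}$ and
$N+1$ points on the segment from $e_{10N+1}$ to $2e_{10N+1}$. Choose $\gamma$ so
that admissible sets have $N+1$ points. Then $\rho\ge1$ and $D^2\le8$.

Put $u=z_0/\|z_0\|$, and for $j\ge1$ write $z_j=a_ju+y_j$ with $y_j\perp u$.
Given $z_0$, all the $a_j$ and $y_j$ are independent Gaussians, and
$\Pr[a_j\ge m^{-1/2}]>0.15$. So with probability $1-o(1)$, at least $N$ indices
$1\le j\le10N$ have $a_j\ge m^{-1/2}$. Let $I$ consist of the first $N$ of them,
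and put $y=\sum_{i\in I}y_i$. The set $I$ is independent of the $y_j$. Gaussian
tail bounds and a union bound show that, with probability $1-o(1)$, we have
$\|z_0\|=1+o(1)$, $\|y\|^2=(1+o(1))N$ and, uniformly in $1\le j\le10N+1$,
\[
\|y_j\|=1+o(1),\qquad a_j^2=O\Big(\frac{\log N}{m}\Big),\qquad
\ip{y_j}{y}=\mathbf 1_{j\in I}+o(1).
\]
For the last estimate, note that given $y_j$, the sum
$\sum_{i\in I\setminus\{j\}}\ip{y_j}{y_i}$ is a centered Gaussian of variance at
most $N\|y_j\|^2/m=O(1/N)$.

Take $v=u+y$. Then $\ip{2z_0}v=2+o(1)$, and $\ip{z_j}v=\mathbf 1_{j\in I}+o(1)$
for $j\ge1$. So $v$ selects $S=\{2e_0\}\cup\{e_j:j\in I\}$, and its margin on
$f(S)$ is $(1+o(1))/\sqrt N$. All projected points have norm at most $2+o(1)$,
which bounds the projected optimum. Hence $\A$ may return $v$.

Gilbert's algorithm starts at some $z_j$ with $j\in I$. For all $j\in I$,
\[
\frac1N\sum_{i\in I}\ip{z_i}{z_j}
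=\frac1N\Big(\ip y{y_j}+a_j\sum_{i\in I}a_i\Big)
=\frac{1+o(1)}{\sqrt m}<2\|z_0\|\,a_j=\ip{2z_0}{z_j}.
\]
By linearity, the inequality between the two ends persists when $z_j$ is replaced
by any point of $\conv\{z_j:j\in I\}$. By induction, the algorithm never selects
$2z_0$. Thus $x\in\conv\{e_j:j\in I\}$, and $x$ has a positive inner product with
at most $N$ points of $P$.
\end{proof}

\end{document}
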